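# Sliding Secure Symmetric Multilevel Diversity Coding Beyond the Sum Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In symmetric multilevel diversity coding (SMDC), any $\alpha$ of $L$ encoders recover the first $\alpha$ of $L$ independent sources. The $(L,s)$ *sliding secure* problem also requires that any $\alpha-s$ encoders reveal nothing about the $\alpha$-th source. The minimum sum rate of classical SMDC is known to remain achievable when $s\ge2$ and the entropies decay fast enough. We consider uniform sources with arbitrary entropies. For every $(L,s)$, we determine exactly which Pareto-optimal rate tuples of classical SMDC remain achievable. This gives a necessary and sufficient condition for the tightness of every classical weighted sum rate bound with positive weights. We characterize the entire rate region for $s=L-1$ and all $L$. For every $(L,s)$, we show that a layered linear scheme achieves the entire region within a factor $(1+1/s)^s<e$. The scheme is optimal for all entropies if and only if $s\in\{1,L-1,L\}$, and its factor $e$ cannot be replaced by any constant below $e-1$.

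## I. Introduction

Symmetric multilevel diversity coding (SMDC) stores independent sources $X_1,\dots,X_L$ on $L$ encoders so that any $\alpha$ encoders determine $X_1,\dots,X_\alpha$. Coding each source on its own is called *superposition coding*. Roche, Yeung and Hau [2] showed that it minimizes the sum rate, and Yeung and Zhang [3] that it achieves the whole rate region. Guo and Yeung [4] found the inequalities of the region in closed form.

With one source and an eavesdropper, the problem becomes threshold or ramp secret sharing [5], [6]. If all sources are protected jointly against a fixed number of encoders, superposition is still optimal [7], [8]. This changes when each source is protected individually, because one source can then serve as a key for another. Guo, Tian, Liu and Yeung [9] determined when superposition is sum-rate optimal in this weakly secure setting. They also found the region when the first sources are maximally protected and the others are unprotected.

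Guo, Guo, Xu, Li, Jin and Yeung [1] introduced the $(L,s)$ sliding secure problem, where $X_\alpha$ is protected against $\alpha-s$ encoders. They found its rate region for $s=1$ and for $(L,s)=(3,2)$. Their main general result [1, Theorems 3 and 5] is that the classical sum rate bound is tight for $s\ge2$. The proof assumes that the entropies $H_\alpha$ satisfy
$$\frac{H_{\alpha-1}}{\alpha-1}\ge\frac{L(\alpha-s)}{\alpha}H_\alpha,\qquad s<\alpha\le L. \tag{1}$$
The rate region for general $(L,s)$ was left open.

This paper makes four contributions, all for uniform sources.

1. We characterize the entire rate region for $s=L-1$ (Theorem 1). The case $L=3$ is the $(3,2)$ region of [1].
2. For all $(L,s)$ and all entropies, we decide which Pareto-optimal tuples of classical SMDC are securely achievable (Theorem 2). This extends the result of [1] from the sum rate to all positive weights, and replaces (1) by a necessary and sufficient condition (Corollary 2.1).
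3. For all $(L,s)$ and all entropies, we show that *layered coding* achieves the entire region within a factor $(1+1/s)^s$ (Theorem 3).
4. We show that layered coding is optimal for all entropies exactly when $s\in\{1,L-1,L\}$, and that it can lose a factor $(1+1/s)^s-1$ (Theorem 4).

Section II gives the model and the known results that we use. Section III presents the coding scheme and a converse tool. Section IV treats $s=L-1$, Section V treats general $(L,s)$, and Section VI concludes. Three lemmas are proved in the appendices.

## II. Problem Formulation

### A. Sliding Secure SMDC

Let $L\ge2$, $1\le s\le L$, $[k]=\{1,\dots,k\}$, $\mathcal L=[L]$ and $[x]^+=\max(x,0)$. As in [9] and in the constructions of [1], the sources $X_1,\dots,X_L$ are independent and uniform on finite sets. Encoder $l$ outputs $W_l\in[M_l]$, a function of the sources and of an independent key that is known only to the encoders. Write $W_B=(W_l:l\in B)$. A code must satisfy
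$$H(X_1,\dots,X_\alpha\mid W_U)=0\quad\text{for }|U|=\alpha, \tag{2}$$
$$I(X_\alpha;W_A)=0\quad\text{for }|A|\le[\alpha-s]^+. \tag{3}$$

Fix $H=(H_1,\dots,H_L)\ge0$. A tuple $R\ge0$ is *admissible* if, for every $\epsilon>0$ and all large $n$, some code has $|H(X_\alpha)/n-H_\alpha|\le\epsilon$ and $(\log M_l)/n\le R_l+\epsilon$ for all $\alpha,l$. The admissible tuples form the closed set $\mathcal R_{L,s}$. The *multilevel secret sharing* problem of [1] is the case $H_1=\dots=H_{s-1}=0$.

In converse proofs we divide all joint entropies of sources and outputs by $n$, let $\epsilon\to0$, and pass to a convergent subsequence. We keep the entropy notation for the limits. They satisfy the Shannon inequalities, (2), (3), $H(X_\alpha)=H_\alpha$ and $H(W_l)\le R_l$. Define
$$h_\alpha(B)=H(W_B\mid X_1,\dots,X_\alpha),\qquad 0\le\alpha\le L.$$
By (2) and the independence of the sources,
$$h_{\alpha-1}(U)=H_\alpha+h_\alpha(U)\quad\text{for }|U|=\alpha. \tag{4}$$

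### B. Classical SMDC

For $r\in\mathbb R_+^L$, let $r(U)=\sum_{i\in U}r_i$. Let $\sigma_j(r)$ be the sum of the $j$ smallest entries of $r$, with $\sigma_j=0$ for $j\le0$. Let $\mathbf 1_{>z}$ be the vector of $z$ zeros followed by $L-z$ ones.

A *superposition allocation* of $R$ is a family $\rho^1,\dots,\rho^L\in\mathbb R_+^L$ with $\sum_\beta\rho^\beta\le R$ and $\sigma_\beta(\rho^\beta)\ge H_\beta$ for all $\beta$. Denote the rate region without (3) by $\mathcal R_{\rm SMDC}(H)$.

**Lemma 1** ([3]; [4, Theorem 1]). *For $R\ge0$, the following are equivalent: $R\in\mathcal R_{\rm SMDC}(H)$; $R$ has a superposition allocation; and*
$$\lambda\cdot R\ge\sum_{\beta=1}^Lf_\beta H_\beta\quad\text{for all }\lambda\in\mathbb R_+^L. \tag{5}$$
*Here $f_\beta=f_\beta(\lambda)$ is symmetric in $\lambda$, and for $\lambda_1\ge\dots\ge\lambda_L$,*
$$f_\beta=\min_{0\le z<\beta}\frac{\lambda_{z+1}+\dots+\lambda_L}{\beta-z}.$$

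By continuity, positive weights suffice in (5). Let $\lambda_1\ge\dots\ge\lambda_L>0$. For $t>0$ we have $\sum_i\min(\lambda_i,t)=\min_z(zt+\lambda_{z+1}+\dots+\lambda_L)$. This is at least $\beta t$ exactly when $t\le f_\beta$, with equality at $t=f_\beta$. Hence
$$\sum_i\min(1,\lambda_i/f_\beta)=\beta,\qquad \sum_i\lambda_i=f_1>f_2>\dots>f_L=\lambda_L. \tag{6}$$
Put $z_\beta=|\{i:\lambda_i>f_\beta\}|$. By (6), $\sum_{i>z_\beta}\lambda_i=(\beta-z_\beta)f_\beta$ and $z_\beta<\beta$. So equality in (5) is attained by the allocation
$$\rho^\beta=\frac{H_\beta}{\beta-z_\beta}\mathbf 1_{>z_\beta}. \tag{7}$$

## III. Layered Coding and a Subset Entropy Inequality

Let $\sigma_\beta(r,A)$ be the sum of the $\beta-|A|$ smallest entries of $r$ outside $A$, or $0$ if $|A|\ge\beta$. It is monotone and superadditive in $r$, and $\sigma_\beta(r,A)\ge\sigma_{\beta-|A|}(r)$.

Let $\mathcal R_{\rm lay}$ be the set of tuples $R\ge\sum_\beta r^\beta$, where $r^1,\dots,r^L\in\mathbb R_+^L$ satisfy
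$$\sum_{\beta\le\alpha}\sigma_\beta(r^\beta)\ge\sum_{\beta\le\alpha}H_\beta\quad\text{for }\alpha\in\mathcal L, \tag{8}$$
$$\sum_{\beta\le\alpha}\sigma_\beta(r^\beta,A)\ge H_\alpha\quad\text{for }s<\alpha\le L,\ |A|=\alpha-s. \tag{9}$$

**Lemma 2.** $\mathcal R_{\rm lay}\subseteq\mathcal R_{L,s}$.

*Proof.* See Appendix A. ∎

In the scheme, layer $\beta$ carries $\sigma_\beta(r^\beta)$ symbols, of which $\sigma_\beta(r^\beta,A)$ are hidden from $A$. The source $X_\alpha$ is a generic linear function of the first $\alpha$ layers. Using sources as keys is the idea of [1], [9]. We implement it by coset coding [10] and linear precoding, as in weakly secure network coding [11].

The inequality in the next lemma is that of Yeung and Zhang [3]; see [8] for its interpretation through fractional covers. We need its equality case, which we obtain by generating the subsets with Tillé's elimination procedure from survey sampling [12].

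**Lemma 3.** *Let $\lambda_1\ge\dots\ge\lambda_L>0$. There are random sets $U_1\subset\dots\subset U_L=\mathcal L$ with $|U_\beta|=\beta$ and the following properties.*

1. *$\Pr(i\in U_\beta)=\min(1,\lambda_i/f_\beta)$.*
2. *Let $h$ be monotone and submodular with $h(\emptyset)=0$, and let $\beta<L$. Then $f_\beta\,\mathbb E h(U_\beta)\ge f_{\beta+1}\mathbb E h(U_{\beta+1})$. If equality holds, then $h(i)=0$ whenever $\lambda_i>f_{\beta+1}$, and $h$ is additive on the subsets of each set in the support of $U_{\beta+1}$.*
3. *The set $[\beta]$ is in the support of $U_\beta$. If $r(U)$ is constant on this support, then $r_i$ is constant on $D_\beta=\{i:\lambda_i<f_\beta\}$.*

*Proof.* See Appendix B. ∎

Start from $\sum_i\lambda_ih_0(i)=f_1\mathbb E h_0(U_1)$, and apply (4) and part 2 with $h=h_\beta$ alternately. This gives
$$\sum_i\lambda_ih_0(i)\ge\sum_\beta f_\beta H_\beta+\lambda_Lh_L(\mathcal L). \tag{10}$$
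In particular, $\mathcal R_{L,s}\subseteq\mathcal R_{\rm SMDC}(H)$.

## IV. $(L,L-1)$ Sliding Secure SMDC

For $R\ge0$, let
$$\kappa(R)=\Big[\max_iR_i-\sum_{\beta<L}H_\beta\Big]^+.$$

**Theorem 1.** *For $s=L-1$ we have $\mathcal R_{L,s}=\mathcal R_{\rm lay}$. A tuple $R\ge0$ is admissible if and only if*
$$\lambda\cdot R\ge\sum_\beta f_\beta H_\beta+\kappa(R)\min_i\lambda_i\quad\text{for all }\lambda\in\mathbb R_+^L. \tag{11}$$

*Proof.* Let $R$ be admissible. We may assume $\lambda_1\ge\dots\ge\lambda_L>0$. For each $a\in\mathcal L$, (3) gives
$$h_0(a)=H(W_a\mid X_L)\le\sum_{\beta<L}H_\beta+h_L(\mathcal L).$$
Together with (10), this yields
$$\sum_i\lambda_ih_0(i)-\lambda_Lh_0(a)\ge\sum_\beta f_\beta H_\beta-\lambda_L\sum_{\beta<L}H_\beta.$$
Every $h_0(i)$ has a nonnegative total coefficient on the left, so it can be replaced by $R_i$. The resulting inequalities and (5) give (11).

Now assume (11). Since $f_L=\min_i\lambda_i$, Lemma 1 gives a superposition allocation $(\rho^\beta)$ of $R$ for the entropies $(H_1,\dots,H_{L-1},H_L+\kappa(R))$. It satisfies (8). For each $a$, we have $\sigma_\beta(\rho^\beta,\{a\})\ge\sigma_\beta(\rho^\beta)-\rho_a^\beta$, so
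$$\sum_\beta\sigma_\beta(\rho^\beta,\{a\})\ge\sum_\beta H_\beta+\kappa(R)-R_a\ge H_L.$$
This is (9). Thus $R\in\mathcal R_{\rm lay}$, and Lemma 2 applies. ∎

*Remark 1.* For $L=3$, the weights $(1,1,1)$ and $(2,1,1)$ give the two families of constraints that [1, Theorem 4] adds to the classical region:
$$R_i+R_j\ge2H_1+\tfrac12H_2+H_3,\qquad 2R_i+R_j\ge3H_1+H_2+H_3.$$

## V. The General $(L,s)$ Sliding Secure SMDC

### A. Optimal Tuples of Classical SMDC

A tuple $R\in\mathcal R_{\rm SMDC}(H)$ is *Pareto-optimal* if this region contains no other tuple $R'\le R$. The next theorem decides at which of these tuples secrecy costs no rate.

**Theorem 2.** *A Pareto-optimal tuple $R$ of $\mathcal R_{\rm SMDC}(H)$ has exactly one superposition allocation $(\rho^\beta)$. It belongs to $\mathcal R_{L,s}$ if and only if*
$$\sum_{j=1}^{s}\sigma_j(\rho^{\alpha-s+j})\ge H_\alpha\quad\text{for all }s<\alpha\le L. \tag{12}$$

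*Proof.* The tuple $R$ minimizes $\sum_iR_i'$ over the polyhedron $\mathcal R_{\rm SMDC}(H)$ subject to $R'\le R$. Let $\mu\ge0$ be Lagrange multipliers for the last constraints, and put $\lambda_i=1+\mu_i$. Then $R$ minimizes $\lambda\cdot R'$ over the whole polyhedron, so by (7),
$$\lambda\cdot R=\sum_\beta f_\beta H_\beta. \tag{13}$$
The rest of the proof uses only (13) and $\lambda>0$. Relabel the encoders so that $\lambda$ is nonincreasing and $R$ is nondecreasing on each set of equal weights.

Call a family $r^1,\dots,r^L\in\mathbb R_+^L$ *tight* if

- $\sum_\beta r^\beta=R$;
- $r_i^\beta=0$ whenever $\lambda_i>f_\beta$;
- $r^\beta(U)=H_\beta$ for every $U$ in the support of $U_\beta$.

*Step 1: there is at most one tight family.* We determine $r^\beta$ by induction on $\beta$. If $\lambda_i\ge f_\beta$, then $r_i^{\beta'}=0$ for all $\beta'>\beta$, so
$$r_i^\beta=R_i-\sum_{\beta'<\beta}r_i^{\beta'}. \tag{14}$$
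The remaining entries are equal by Lemma 3(3). Their common value is fixed by $\sum_i\Pr(i\in U_\beta)r_i^\beta=H_\beta$.

*Step 2: every superposition allocation is tight and sorted.* By Lemma 3(1),
$$\lambda\cdot R\ge\sum_\beta\lambda\cdot\rho^\beta\ge\sum_\beta f_\beta\,\mathbb E\rho^\beta(U_\beta)\ge\sum_\beta f_\beta H_\beta.$$
By (13), all three inequalities are equalities, and these give the three tightness conditions. So the allocation is unique.

We claim that $\rho_i^\beta$ is nondecreasing in $i$. It is zero where $\lambda_i>f_\beta$, and it is constant on $D_\beta$. The indices with $\lambda_i=f_\beta$ lie in $D_{\beta'}$ for all $\beta'<\beta$, so (14) shows that $\rho_i^\beta$ is nondecreasing on them. This settles $\beta=L$, as $D_L=\emptyset$.

For $\beta<L$, an index $i$ with $\lambda_i=f_\beta$ belongs to $U_\beta$ with probability one, so $i\in[\beta]$. Then
$$\rho^\beta([\beta])=H_\beta\le\rho^\beta\big(([\beta]\setminus\{i\})\cup\{L\}\big)$$
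gives $\rho_i^\beta\le\rho_L^\beta$. Since $L\in D_\beta$, the claim follows.

*Step 3: sufficiency.* The allocation satisfies (8), and (12) implies (9). So $R$ is admissible by Lemma 2.

*Step 4: necessity.* Let $R$ be admissible. Comparing (10) with (13) gives $h_0(i)=R_i$, $h_L(\mathcal L)=0$, and equality in Lemma 3(2) for $h=h_\beta$ at each level $\beta<L$. Put
$$r_i^\beta=h_{\beta-1}(i)-h_\beta(i)\ge0.$$
These vectors sum to $R$. If $\lambda_i>f_\beta$, then $\beta\ge2$ and $h_{\beta-1}(i)=0$, so $r_i^\beta=0$.

Let $U$ be in the support of $U_\beta$. Then $h_{\beta-1}$ is additive on $U$. So is $h_\beta$, because either $\beta=L$ and $h_L=0$, or $U$ lies inside a set in the support of $U_{\beta+1}$. Hence $r^\beta(U)=H_\beta$ by (4). Thus $(r^\beta)$ is tight, and $r^\beta=\rho^\beta$.

Fix $\alpha>s$ and let $A=\{s+1,\dots,\alpha\}$. By (2) and (3),
$$\begin{aligned}
H_\alpha&=I(X_\alpha;W_{[s]}\mid W_A)\\
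&\le\sum_{k=1}^s\big[H(W_k\mid W_{A\cup[k-1]})-H(W_k\mid W_{A\cup[k-1]},X_1,\dots,X_\alpha)\big].
\end{aligned}$$
The set $A\cup[k-1]$ recovers the first $\alpha-s+k-1$ sources, so the first entropy is at most $h_{\alpha-s+k-1}(k)$. The second equals $h_\alpha(k)$, because $h_\alpha$ is additive on the subsets of $[\alpha]$. Therefore
$$H_\alpha\le\sum_{k=1}^s\sum_{j=k}^s\rho_k^{\alpha-s+j}=\sum_{j=1}^s\sigma_j(\rho^{\alpha-s+j}),$$
where the equality uses the ordering from Step 2. ∎

**Corollary 2.1.** *Let all $\lambda_i$ be positive. The minimum of $\lambda\cdot R$ over $\mathcal R_{L,s}$ equals the classical value $\sum_\beta f_\beta H_\beta$ if and only if*
$$\sum_{\beta\le\alpha}\Big[1-\frac{\alpha-s}{\beta-z_\beta}\Big]^+H_\beta\ge H_\alpha\quad\text{for all }s<\alpha\le L. \tag{15}$$

*Proof.* For the allocation (7), condition (12) reads as (15). This proves sufficiency.

Conversely, an admissible $R$ that satisfies (13) is Pareto-optimal, and its allocation is tight and sorted. So $\rho^\beta$ has at least $z_\beta$ leading zeros, and its first $\beta$ entries sum to $H_\beta$. With $N=\alpha-s$, it follows that
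$$\sigma_{\beta-N}(\rho^\beta)\le\frac{[\beta-z_\beta-N]^+}{\beta-z_\beta}H_\beta.$$
Hence (12) implies (15). ∎

*Remark 2.* Let $2\le s<L$, and let the ordered positive weights satisfy $\lambda_s+\dots+\lambda_L\ge(L-s)\lambda_{s-1}$. Then $\lambda_{s-1}\le f_{L-1}$, so $z_\beta\le s-2$ for all $\beta<L$. The term $\beta=\alpha-1$ in (15) is therefore at least $H_{\alpha-1}/(\alpha-1)$. So (1) makes the classical bound tight for this whole cone of weights. The result of [1] is the case $\lambda=(1,\dots,1)$.

*Remark 3.* Lemma 2, Theorem 2 and Corollary 2.1 also hold for the weakly secure model of [9], with arbitrary security levels $N_\alpha<\alpha$. In the conditions and the proofs for $X_\alpha$, replace $s$ by $\alpha-N_\alpha$.

### B. The Entire Rate Region within a Constant Factor

Let $c_d=(1+1/d)^d$, which increases to $e$.

**Theorem 3.** *For all $L$, $s$ and $H$, every $R\in\mathcal R_{L,s}$ satisfies $c_sR\in\mathcal R_{\rm lay}$. In particular,*
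$$\mathcal R_{\rm lay}\subseteq\mathcal R_{L,s}\subseteq e^{-1}\mathcal R_{\rm lay}.$$
*If $H_\alpha=0$ for all $\alpha<s(s+1)/2$, then every $R\in\mathcal R_{L,s}$ satisfies $(c_s-1)R\in\mathcal R_{\rm lay}$.*

We first record two identities. For an integer $d\ge1$, put $\gamma=1+1/d$, $a_0^{(d)}=1/d$, and $a_j^{(d)}=\gamma^{j-1}/d^2$ for $j\ge1$. The partial sums are $b_i^{(d)}=\sum_{j\le i}a_j^{(d)}=\gamma^i/d$. Hence
$$\sum_{j=0}^i(d-i+j)a_j^{(d)}=d\,b_i^{(d)}-\sum_{j<i}b_j^{(d)}=1,\qquad\sum_{i=0}^{d-1}b_i^{(d)}=c_d-1. \tag{16}$$

*Proof of Theorem 3.* Assume $R_1\le\dots\le R_L$.

*Step 1: a converse bound.* For $k\in[s]$, let
$$\phi_k(t)=H(W_k\mid W_{[k-1]},W_{s+1},\dots,W_{s+t-k}),\qquad k\le t\le L-s+k,$$
and let $\phi_k(t)=0$ for larger $t$. Put $p_k(t)=\phi_k(t)-\phi_k(t+1)\ge0$ for $t\ge k$, and $p_k(t)=0$ for $t<k$. Then $\sum_tp_k(t)\le R_k$.

For $s\le\alpha\le L$ and $A=\{s+1,\dots,\alpha\}$,
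$$H_\alpha=I(X_\alpha;W_{[s]}\mid W_A)=\sum_{k=1}^s\big[\phi_k(\alpha-s+k)-H(W_k\mid W_{A\cup[k-1]},X_\alpha)\big].$$
The subtracted entropy is at least $\phi_k(\alpha+1)$. Indeed, either $\phi_k(\alpha+1)=0$ by definition, or its conditioning set contains $A\cup[k-1]$ and has $\alpha$ encoders, which recover $X_\alpha$. Thus
$$H_\alpha\le\sum_{k=1}^s\sum_{i=0}^{s-k}p_k(\alpha-i). \tag{17}$$

*Step 2: conversion into layers.* Let $R_0=0$ and $\Delta_z=R_{z+1}-R_z$. For $\beta\in\mathcal L$ and $0\le z<s$, define
$$m_{\beta,z}=\sum_{k=z+1}^s\frac{\Delta_z}{R_k}\sum_{j=0}^{s-k}a_j^{(s-z)}p_k(\beta-j),\qquad r^\beta=\sum_{z<s}m_{\beta,z}\mathbf 1_{>z}.$$
Terms with $R_k=0$ are omitted; for them $p_k=0$. We claim that
$$\sum_{\beta\le\alpha}\sum_{z<s}[s-z-(\alpha-\beta)]^+m_{\beta,z}\ge H_\alpha,\qquad s\le\alpha\le L. \tag{18}$$
For $0\le i\le s-k$, the coefficient of $p_k(\alpha-i)$ on the left is
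$$\sum_{z<k}\frac{\Delta_z}{R_k}\sum_{j=0}^i(s-z-i+j)a_j^{(s-z)}=1$$
by (16). All other coefficients are nonnegative, so (17) gives (18). Since $\sigma_\beta(\mathbf 1_{>z},A)\ge[\beta-|A|-z]^+$ for every $A$, the vectors $r^\beta$ satisfy (9).

Again by (16),
$$\sum_\beta m_{\beta,z}\le\Delta_z\sum_{k=z+1}^sb_{s-k}^{(s-z)}=(c_{s-z}-1)\Delta_z.$$
Summing over $z<\min(i,s)$ shows that $\sum_\beta r_i^\beta\le(c_s-1)R_i$.

*Step 3: reconstruction.* Since $R\in\mathcal R_{\rm SMDC}(H)$, it has a superposition allocation $(\rho^\beta)$. The vectors $r^\beta+\rho^\beta$ satisfy (8) and (9), and their sum is at most $c_sR$. This proves the first claim.

Now suppose that $H_\alpha=0$ for $\alpha<\alpha_0=s(s+1)/2$. We may assume $\alpha_0\le L$. Move every mass $m_{\beta,z}$ with $\beta<\alpha_0$ to level $\alpha_0$. The total rates do not change, and (18) now holds for every $\alpha\in\mathcal L$. Summing it over the first $\alpha$ levels gives
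$$\sum_{\beta\le\alpha}H_\beta\le\sum_{\beta\le\alpha}\sum_{z<s}\frac{(s-z)(s-z+1)}2m_{\beta,z}\le\sum_{\beta\le\alpha}\sum_{z<s}(\beta-z)m_{\beta,z},$$
because $(s-z)(s-z+1)/2\le\alpha_0-z$. The right side is $\sum_{\beta\le\alpha}\sigma_\beta(r^\beta)$. So (8) holds without adding $(\rho^\beta)$. ∎

*Remark 4.* Superposition coding has no such universal factor. Take $H_\alpha=1$ for $\alpha\ge s$ and $H_\alpha=0$ otherwise. Its sum rate is then $L(L-s+1)/s$. Conditions (8) and (9) hold with $r_i^\beta=1$ for $\beta\le s^2$ and $r_i^\beta=2/(s(s+1))$ for larger $\beta$. The ratio of the two sum rates tends to $(s+1)/2$ as $L\to\infty$.

### C. Suboptimality of Layered Coding

The next lemma gives a different code, in which encoders of high rate help to lower the rates of the first $s$ encoders.

**Lemma 4.** *Let $L\ge t_1\ge\dots\ge t_s\ge s$ be integers, and let*
$$H_\alpha=|K_\alpha|,\qquad K_\alpha=\{k\in[s]:t_k\le\alpha\le t_k+s-k\}.$$
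*Then some admissible tuple has $R_1=\dots=R_s=1$.*

*Proof.* See Appendix C. ∎

**Theorem 4.**

1. *The equality $\mathcal R_{L,s}=\mathcal R_{\rm lay}$ holds for all $H$ if and only if $s\in\{1,L-1,L\}$.*
2. *Let $s\ge2$ and $L\ge3s^2$. There are entropies with $H_\alpha=0$ for $\alpha<s^2$, and a tuple $R\in\mathcal R_{L,s}$, such that $cR\notin\mathcal R_{\rm lay}$ for all $c<c_s-1$. So the last factor in Theorem 3 is best possible.*

*Proof.* Equality holds for $s=1$ by the last claim of Theorem 3 (also by [1, Theorem 1]). It holds for $s=L-1$ by Theorem 1, and for $s=L$ by Lemma 1.

For the other claims, let $R'\in\mathcal R_{\rm lay}$ with vectors $r^\beta$. Put $m_\beta=\frac1s\sum_{i\le s}r_i^\beta$ and $\bar R=\frac1s\sum_{i\le s}R'_i\ge\sum_\beta m_\beta$. The $j$ smallest of $s$ numbers sum to at most $j$ times their mean. So (9) with $A=\{s+1,\dots,\alpha\}$, or (8) if $\alpha=s$, gives
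$$H_\alpha\le\sum_{\beta\le\alpha}[s-\alpha+\beta]^+m_\beta,\qquad s\le\alpha\le L.$$

Let $1\le\ell\le s+1$ and $s+\ell-1\le\tau\le L$. Add these inequalities for $\alpha=\tau-j$, $0\le j<\ell$, with weights $a_j^{(s)}$. By (16), the coefficient of $m_{\tau-i}$ is $1$ for $0\le i<\ell$. It is nonincreasing for $i\ge\ell-1$, and it vanishes for $i\ge s+\ell-1$. Hence
$$\sum_{j<\ell}a_j^{(s)}H_{\tau-j}\le\sum_{\beta=\tau-\ell-s+2}^{\tau}m_\beta. \tag{19}$$

Suppose $2\le s\le L-2$. In Lemma 4 take $t_s=s$ and $t_k=s+1$ for $k<s$. Then $H_s=1$ and $H_{s+1}=H_{s+2}=s-1$. With $\tau=s+2$ and $\ell=3$, (19) gives
$$\bar R\ge\frac{(s-1)(s+1)}{s^2}+\frac{s+1}{s^3}=1+\frac1{s^3}.$$
The admissible tuple of Lemma 4 is therefore outside $\mathcal R_{\rm lay}$. This proves part 1.

For part 2 take $t_k=s^2+2s(s-k)$. For each $k$, apply (19) with $\tau=t_k+s-k$ and $\ell=s-k+1$. The left side is $b_{s-k}^{(s)}$, and the ranges $t_k-s<\beta\le t_k+s-k$ on the right are disjoint. Summing over $k$ and using (16) gives $\bar R\ge c_s-1$. Lemma 4 supplies the required $R$. ∎

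## VI. Conclusion

For uniform sources, we have determined the sliding secure SMDC region for $s=L-1$. For every $(L,s)$, we have determined its intersection with the Pareto boundary of the classical region, and the whole region within a factor $e$. Setting $H_1=\dots=H_{s-1}=0$ gives the same results for multilevel secret sharing.

Two questions remain open. The exact region is not determined here for $2\le s\le L-2$, and Theorem 4 shows that it needs more than layered coding. For fixed $s$, the worst-case loss of layered coding over all $L$ and $H$ lies between $c_s-1$ and $c_s$, and we have not found its exact value.

## Appendix A: Proof of Lemma 2

Round the $r_i^\beta$ up and the $H_\beta$ down to nearby rationals. This preserves (8) and (9). Multiply by a common denominator $M$, and work over $\mathbb F_q$ with $q=2^{\lfloor n/M\rfloor}$. It then suffices to treat integer data for all large $q$.

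*Layers.* For each $\beta$ and each integer $u\ge1$, let $B_u=\{i:r_i^\beta\ge u\}$. Place on $B_u$ a Reed–Solomon code of dimension $[|B_u|-(L-\beta)]^+$, with one symbol per encoder. Let $Y_\beta$ collect the messages of these codes. Encoder $i$ stores at most $r_i^\beta$ symbols of this layer. Any $\beta$ encoders miss at most $L-\beta$ members of each $B_u$, so they recover $Y_\beta$.

By the MDS property, the values of $Y_\beta$ that put only zeros on a set $A$ form a space of dimension
$$\sum_u\big[|B_u\setminus A|-(L-\beta)\big]^+=\sigma_\beta(r^\beta,A).$$
The equality holds because both sides add the entries of $r^\beta$ outside $A$ after discarding the $L-\beta$ largest. In particular, $Y_\beta$ has length $\sigma_\beta(r^\beta)$.

*Precoding.* We choose linear maps $T_\alpha$ from $(Y_1,\dots,Y_\alpha)$ to $\mathbb F_q^{H_\alpha}$ such that:

- (a) $T=(T_1,\dots,T_L)$ is onto;
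- (b) for $\alpha>s$ and $|A|=\alpha-s$, the map $T_\alpha$ is onto when restricted to the values that put only zeros on $A$.

Each requirement can be met on its own. For (a), let the $T_\alpha$ read consecutive disjoint blocks of coordinates, which (8) allows. For (b), use the dimension bound (9). So each requirement follows from the nonvanishing of a minor that is a nonzero polynomial in the entries of the maps. The product of these minors is nonzero, and its degree is bounded independently of $q$. For large $q$ it takes a nonzero value.

*Code.* Given $X=(X_1,\dots,X_L)$, use the key to choose $Y=(Y_1,\dots,Y_L)$ uniformly in $T^{-1}(X)$. By (a), $Y$ is uniform. Any $\alpha$ encoders recover $Y_1,\dots,Y_\alpha$, and hence $X_1,\dots,X_\alpha$.

Let $|A|=\alpha-s>0$. Given $W_A$, the vector $Y$ is uniform on a coset of the kernel of $Y\mapsto W_A$. By (b), $X_\alpha$ is still uniform. This proves (3). ∎

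## Appendix B: Proof of Lemma 3

*Part 1.* Let $x_i^\beta=\min(1,\lambda_i/f_\beta)$. Start with $U_L=\mathcal L$, and suppose that $U_{\beta+1}$ has the stated marginals. Put $\pi_i=1-x_i^\beta/x_i^{\beta+1}$. Then
$$f_\beta(1-\pi_i)=\operatorname{median}(f_{\beta+1},\lambda_i,f_\beta). \tag{20}$$
So $0\le\pi_1\le\dots\le\pi_L<1$, and $\pi_i>0$ exactly when $\lambda_i<f_\beta$.

Every set $U$ in the support of $U_{\beta+1}$ contains all $i$ with $x_i^{\beta+1}=1$, and $\pi_i$ takes a single value on the other indices. So $\sum_{i\in U}\pi_i$ does not depend on $U$. It equals its mean, $\sum_i(x_i^{\beta+1}-x_i^\beta)$, which is $1$ by (6). Obtain $U_\beta$ by deleting one element of $U_{\beta+1}$, choosing $i$ with probability $\pi_i$. Then $\Pr(i\in U_\beta)=x_i^{\beta+1}(1-\pi_i)=x_i^\beta$.

*Part 2.* Fix $U$ in the support of $U_{\beta+1}$ and order it arbitrarily. Let $\delta_j\ge0$ be the increase in $h$ when $j$ is added to its predecessors. Since $\sum_{j\in U}\delta_j=h(U)$ and $\sum_{j\in U}\pi_j=1$,
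$$\begin{aligned}
&f_\beta\sum_{j\in U}\pi_jh(U\setminus j)-f_{\beta+1}h(U)\\
&\quad=f_\beta\sum_{j\in U}\pi_j\big[h(U\setminus j)+\delta_j-h(U)\big]+\sum_{j\in U}\big[f_\beta(1-\pi_j)-f_{\beta+1}\big]\delta_j.
\end{aligned}$$
Every term on the right is nonnegative, by submodularity and (20). Averaging over $U$ gives the inequality.

If equality holds, every term vanishes for every $U$ and every order. Put $j$ first, so that $\delta_j=h(j)$. If $\lambda_j>f_{\beta+1}$, the second sum forces $h(j)=0$. Otherwise $\pi_j>0$, and the first sum forces $h(U)=h(U\setminus j)+h(j)$. This identity also holds when $h(j)=0$, so it holds for all $j\in U$. By submodularity, adding $j$ to any subset of $U\setminus j$ increases $h$ by exactly $h(j)$. So $h$ is additive on the subsets of $U$.

*Part 3.* At each deletion step the probabilities are below one, sum to one, and are nondecreasing in the index. So each of the two largest indices can be deleted. Hence $[\beta-1]\cup\{j\}$ is in the support of $U_\beta$ for every $j\ge\beta$.

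If $r(U)$ is constant on the support, it follows that $r_\beta=\dots=r_L$. If $i\in D_\beta\cap[\beta]$, then $\beta<L$ and $[\beta+1]\setminus\{i\}$ is also in the support. So $r_i=r_{\beta+1}$. ∎

## Appendix C: Proof of Lemma 4

Work over $\mathbb F_q$ with $q=2^n>L$, and call encoders $s+1,\dots,L$ *helpers*. The sources below level $s$ are constant. Let $u_k$, $k\in K_s$, be the symbols of $X_s$. Let the other $u_k$, $k\in[s]$, be independent uniform key symbols.

*Encoding.* All sharings below use Shamir's scheme [5] with independent randomness.

- Encoder $i\le s$ stores the single symbol $\sum_ku_k\xi_i^{k-1}$, where $\xi_1,\dots,\xi_s$ are distinct.
- Each $u_k$ is shared among the helpers with threshold $n_k=t_k-k+1$. It is not shared if $n_k>L-s$.
- For $\alpha>s$, the vector $Z_\alpha=X_\alpha+(u_k:k\in K_\alpha)$ is shared among the helpers with threshold $\alpha-s$.

*Reconstruction.* Take $\alpha\ge s$ encoders, of which $j$ are in $[s]$ and $\alpha-j$ are helpers. If $\alpha>s$, they recover $Z_\alpha$.

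Let $k\in K_\alpha$. For every $k'\ge\max(k,j+1)$ we have $t_{k'}\le t_k\le\alpha$. So $n_{k'}\le\alpha-j$, and $u_{k'}$ is recovered. If $k>j$, this includes $u_k$. If $k\le j$, then $u_{j+1},\dots,u_s$ are known, and the $j$ stored evaluations determine $u_1,\dots,u_j$. Hence $X_\alpha$ is recovered. Applying this to subsets recovers the earlier sources.

*Security.* Let $\alpha>s$ and $|A|=\alpha-s$. If $A$ meets $[s]$, it holds too few shares of $Z_\alpha$ to learn anything from them. No other stored symbol involves $X_\alpha$, so (3) holds.

If $A$ consists of helpers, then $W_A$ can be generated from independent randomness together with
$$(u_k:n_k\le\alpha-s)\quad\text{and}\quad(Z_\beta:s<\beta\le\alpha).$$
Each $Z_\beta$ with $s<\beta<\alpha$ is masked by $X_\beta$. These vectors are therefore jointly independent of $(u_1,\dots,u_s,X_\alpha)$. Every $k\in K_\alpha$ has $n_k>\alpha-s$, so the pad in $Z_\alpha$ is uniform and independent of $X_\alpha$ and the other listed variables taken together. Thus $I(X_\alpha;W_A)=0$. ∎
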